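# Coresets for Clustering from Comparisons with Arbitrarily Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap embedding can suggest which of two pairs of points is closer, and an expensive one can measure the distances. Carmel and Krauthgamer [NeurIPS 2026] construct $\epsilon$-coresets for $(k,z)$-clustering from these two sources with a number of measurements polylogarithmic in the input size $n$, provided that the comparisons fail independently. The errors of an embedding are not independent. We determine the cost of a coreset when errors may be correlated arbitrarily and only the failure probability of each single comparison is bounded. If this probability is a constant, then $\Omega(n)$ points must be measured. If it is $r^{-t}$ for two distances of ratio $r$, there is a threshold at $t=z$. The optimal number of measured points is $\tilde\Theta(k^{1+z/t})$ for $t\ge z$ and $\tilde\Theta(k^2n^{1-t/z})$ for $t\le z$, capped at $n$. Our algorithm makes $\tilde O(nk)$ comparisons, returns a coreset of the classical size, and tolerates additional independent errors at any rate below $1/2$. It works by reconstructing exactly a random clustering hierarchy that is defined without reference to the oracle.

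## 1 Introduction

In *$(k,z)$-clustering* the input is a set $P\subset\mathbb R^d$ of $n$ points, and the goal is a set $A\subset\mathbb R^d$ of at most $k$ centers minimizing
$$\mathrm{cost}_z(A,P):=\sum_{p\in P}\mathrm{dist}(p,A)^z .$$
This is $k$-median for $z=1$ and $k$-means for $z=2$.

When the points are texts or images, their coordinates come from an embedding model, and accurate models are expensive. One would like to run a cheap model on all the data and the accurate model on a small part of it. The *Rank-Measure (RM) model* [Galhotra et al., 2024] formalizes this. A cheap but noisy *quadruplet oracle* reports which of two pairs of points is closer, and an expensive *distance oracle* returns exact distances.

A natural target in this model is an *$\epsilon$-coreset*, a weighted subset $S\subseteq P$ whose weighted cost is within a factor $1\pm\epsilon$ of $\mathrm{cost}_z(A,P)$ for every $A$ with $|A|\le k$. With full access to the points one can achieve size
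$$2^{O(z\log z)}\,\epsilon^{-2}k\cdot\min(\epsilon^{-z},k)\cdot\mathrm{polylog}(k/\epsilon)\cdot\log(1/\delta) \tag{1}$$
with probability $1-\delta$ [Cohen-Addad et al., 2021, 2022]. Carmel and Krauthgamer [2026] achieve the same size in the RM-model, using $\tilde O(nk)$ comparisons and $\tilde O(k^2)$ distance queries.

Their theorem assumes that comparisons fail *independently*, each with probability below $1/4$. A cheap embedding does not behave this way. One misplaced point spoils many comparisons at once. Moreover, the answers of an embedding are transitive, whereas independent flips at a constant rate make a constant fraction of all triples cyclic. Their experiments with real encoders nevertheless succeed.

The other standard noise model, adversarial noise, permits correlation. However, it requires *every* comparison to be correct once the two distances differ by a fixed factor, and a single misplaced point can violate this. Neither model describes a cheap embedding that is usually right. What accuracy does such an embedding need, and how many points must then be sent to the expensive model?

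### 1.1 Our contribution

We assume that a comparison between two distances of ratio $r>1$ fails with probability at most $\psi(r)$, and we assume nothing about the joint distribution of these failures. On top of them we allow independent failures at a rate $\varphi<1/2$. We call this a *$(\psi,\varphi)$-oracle* (Definition 2.1).

An expensive embedding is paid for once per point. Our main cost measure is therefore the number of points *touched*, meaning points that appear in a distance query or in the output. This corresponds to the point queries of Bateni et al. [2024]. Throughout, $z$ and $\varphi$ are fixed, and $\tilde O$ hides a factor polynomial in $\log n$, $1/\epsilon$ and $1/\delta$ that does not depend on $\psi$.

**Theorem 1.1 (Main result).** *Let $\lambda\ge1$, $t\in(0,\infty]$, $\psi(r)=\min\{1,(\lambda/r)^t\}$ and $3\le k\le n/2$. Define*
$$q:=\begin{cases}\min\{n,\ \lambda^z k^{1+z/t}\}& t\ge z,\\ \min\{n,\ \lambda^t k^2n^{1-t/z}\}& t\le z.\end{cases}$$

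*(a) Given a $(\psi,\varphi)$-oracle with $\varphi<1/2$, one can construct with probability $1-\delta$ an $\epsilon$-coreset of size (1), touching $\tilde O(q)$ points. The algorithm makes $\tilde O(kq)$ distance queries and $\tilde O(nk)$ quadruplet queries.*

*(b) Every algorithm that constructs a $\frac12$-coreset with probability $2/3$ must touch $\Omega(q)$ points. This holds even if $\varphi=0$ and the oracle answers according to a Euclidean embedding of $P$. The same bound holds for selecting $k$ input points that form an $O(1)$-approximate solution.*

Thus independence can be dropped at no polynomial cost in $n$ exactly when $t\ge z$. For $k$-median the error probability must decay like $1/r$, and for $k$-means like $1/r^2$. The dependence on $n$ can in fact be determined for every error profile.

**Theorem 1.2.** *Let $\psi$ be non-increasing, let $3\le k\le n/2$, and let $\Psi:=\max\{1,\sup_{1<r\le n^{1/z}}r^z\psi(r)\}$. In the sense of Theorem 1.1, touching $\tilde O(k^2\Psi)$ points is sufficient and touching $\Omega(\min\{n,k\Psi\})$ points is necessary.*

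For constant $\psi>0$ the lower bound is $\Omega(n)$. So the theorem of Carmel and Krauthgamer becomes false if independence is simply removed, however small the constant error rate. A low disagreement rate between two embeddings is not enough. The rate must decay with the ratio of the distances.

Theorem 1.1(a) covers the following oracles with one algorithm.

- **Independent errors** ($\psi\equiv0$). The algorithm touches $\tilde O(k)$ points and makes $\tilde O(k^2)$ distance queries. Up to the hidden factors, this recovers the theorem of Carmel and Krauthgamer and extends it from $\varphi<1/4$ to $\varphi<1/2$.
- **Adversarial noise, or an embedding of distortion $\lambda$** ($t=\infty$). The algorithm touches $\tilde O(\lambda^zk)$ points, and its accuracy does not depend on $\lambda$.
- **A Gaussian projection to $t$ dimensions** ($\lambda=4$; see Appendix A.1). For example, comparisons in a random *plane* give a $k$-means coreset after touching $\tilde O(k^2)$ points.
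- **A single random tree embedding** [Fakcharoenphol et al., 2004]. Here $t=1$ and $\lambda=O(\log n)$ by Markov's inequality.
- **Annotators who err with probability $1/(1+r^2)$**, a rule of the kind used by Tamuz et al. [2011], with any dependence among their mistakes.

The results have three limitations. Our hidden factors are larger than those of Carmel and Krauthgamer. The number of distance queries, unlike the number of touched points, is determined only up to a factor $\tilde O(k)$. Finally, the lower bound concerns high dimension and the worst correlation consistent with $\psi$, so a particular embedding may do better.

### 1.2 Technical overview

Without independence, our only tool is Markov's inequality, applied to comparisons chosen *independently of the oracle*. Clustering algorithms are adaptive, however. They choose new centers using earlier answers, and the oracle may concentrate its errors on exactly the centers that it caused to be chosen.

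We avoid this by defining a *reference hierarchy*, a variant of successive sampling [Mettu and Plaxton, 2004] that depends only on the true distances and on our own coins. Each level is determined by a sample of $\tilde O(k)$ points that earlier levels did not cover. Comparisons are used only to narrow down a list of candidates for this sample, and distance queries verify the candidates. If no sample point is lost, the computed level *equals* the reference level. It is then independent of the oracle, and Markov's inequality can be used again.

A direct implementation needs a union bound over $\tilde O(k)$ sample points and $\tilde O(k)$ centers, any of which may falsely appear close to a sample point. For $t\ge z$ this gives $k^{1+2z/t}$. To reach the optimal exponent, we also declare a point covered when, for some $\ell$, it has $\ell$ centers within about $\ell^{1/t}$ times the current radius. For an uncovered point $p$, the sum $\sum_c\mathrm{dist}(p,c)^{-t}$ is then bounded by a harmonic series. The union bound over centers thus costs a logarithm instead of a factor $k$. The newly covered points lie at a larger radius, but they can be served by $\ell$ times fewer centers, and these two effects cancel.

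Once the hierarchy is known, we eliminate points by comparisons and sample each point at a rate inversely proportional to its elimination rank. Some points receive too low a rate. We show that all of them can be moved, at negligible total cost, to centers with heavy neighborhoods, where their rates suffice.

For the lower bound, the oracle hides outliers inside random clusters and disguises some ordinary points to look exactly like them.

Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 gives the lower bound. The lemmas are proved in the appendix.

### 1.3 Related work

Addanki et al. [2021] introduced quadruplet oracles with independent and with adversarial noise. For both, Galhotra et al. [2024] gave constant-factor clustering algorithms using $\tilde O(k^2)$ distance queries, which Raychaudhury et al. [2025] reduced to $\mathrm{polylog}\,n$. Under adversarial noise the approximation factors grow with $\lambda$. Raychaudhury et al. [2026] obtain a constant factor with $\tilde O(k)$ centers and no distance queries. The weak-strong model [Bateni et al., 2024, Braverman et al., 2025] corrupts individual distances, again independently.

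The closest work without independence is by Pradhan et al. [2026], in the bi-metric framework of Xu et al. [2024]. It assumes that every cheap distance is within a factor $\lambda$ of the truth, which corresponds to our endpoint $t=\infty$. For $k$-means it gives a constant factor with $O(\lambda^2k)$ centers in general metrics, and with $k$ centers in doubling metrics.

For Gaussian projections specifically, $O(\log k)$ dimensions preserve clustering costs up to a constant [Makarychev et al., 2019], and one dimension preserves them up to $\mathrm{poly}(k)$ [Charikar et al., 2023]. Those results use the projected coordinates and the Gaussian tails. We use only the error probabilities of single comparisons.

Several of our ingredients are known. Majority votes over a group of nearby points appear in Addanki et al. [2021], Bateni et al. [2024] and Raychaudhury et al. [2026]. Sampling by rank appears in Burkhardt et al. [2024]. Sums of inverse distances to centers underlie $k$-harmonic means [Zhang et al., 1999]. The proof of Lemma 4.7 follows Feldman and Langberg [2011] and Cohen-Addad et al. [2021] in subtracting the cost of a nearby center, and Huang and Vishnoi [2020] in using terminal embeddings.

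## 2 Preliminaries

The points of $P$ are distinct, $k<n$, $z$ is a positive integer, and $\epsilon,\delta\le1/2$. We write $D(x,y):=\mathrm{dist}(x,y)^z$, and $B(c,r)$ for the closed ball. We fix an optimal center set $C^*$, of cost $\mathrm{OPT}>0$. An *edge* is an unordered pair of distinct points of $P$. A *comparison* is an unordered pair of distinct edges, and its answer names one of them as the shorter.

**Definition 2.1.** A *$(\psi,\varphi)$-oracle* is a random table of answers to all comparisons, drawn independently of the algorithm's coins, together with random sets $F_{\rm cor}$ and $F_{\rm ind}$ of comparisons, such that:

1. Every comparison of two unequal lengths outside $F_{\rm cor}\cup F_{\rm ind}$ is answered correctly. All other answers are arbitrary.
2. A comparison whose lengths have ratio $r>1$ lies in $F_{\rm cor}$ with probability at most $\psi(r)\in[0,1]$.
3. Each comparison lies in $F_{\rm ind}$ with probability at most $\varphi$. These events are mutually independent within any family of comparisons no two of which share an edge.

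The distribution may depend on $P$ in any way. The algorithm knows $\psi$ and $\varphi$, and does not see the two sets.

Besides the inequality $D(x,y)\le2^{z-1}(D(x,w)+D(w,y))$, we use the following facts.

**Lemma 2.2.** *For $u,v\ge0$ and $\sigma\in(0,1]$ we have $|u^z-v^z|\le\sigma v^z+(3z/\sigma)^z|u-v|^z$. The last term can be omitted if $|u-v|\le\sigma v/(2z)$.*

**Theorem 2.3** (Narayanan and Nelson [2019])**.** *For every finite $X\subset\mathbb R^d$ and $\epsilon\in(0,1)$ there is a map $f:\mathbb R^d\to\mathbb R^{d'}$, with $d'=O(\epsilon^{-2}\log|X|)$, such that $\|x-y\|\le\|f(x)-f(y)\|\le(1+\epsilon)\|x-y\|$ for all $x\in X$ and $y\in\mathbb R^d$.*

## 3 Algorithm description

Both upper bounds follow from one statement.

**Theorem 3.1.** *Let $a\ge1$ and $\alpha\ge k^{1/a}$, and suppose that*
$$\psi(r)\le\frac1k\Big(\Big(\frac{\alpha}{r^z}\Big)^{a}+\frac\alpha n\Big)\qquad\text{for all } r>1. \tag{2}$$
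*Given a $(\psi,\varphi)$-oracle with $\varphi<1/2$, one can construct with probability $1-\delta$ an $\epsilon$-coreset of size (1). The algorithm touches $\tilde O(k\alpha)$ points and makes $\tilde O(k^2\alpha)$ distance queries and $\tilde O(nk)$ quadruplet queries. The hidden factors do not depend on $a$ or $\alpha$.*

As in Carmel and Krauthgamer [2026], a first phase builds an intermediate coreset $S_1$, and a second phase compresses it. The first phase, which consists of Steps 1–4, is different from theirs.

**Step 1: Reference hierarchy.** Random subsets $V_0,V_1,\dots$ of $P$, drawn at doubling rates, define a partition of all but $\tilde O(k)$ points into $O(\log^2n)$ *classes*. Each class lies near its own *net* of centers. This step is a definition and makes no queries.

**Step 2: Duels and the filter.** A *duel* uses comparisons to guess which of two points is nearer to a net. The subroutine FILTER repeatedly discards points that appear nearer than a constant fraction of the remaining members of some class.

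**Step 3: Recovering the hierarchy.** At level $j$, filter $P$ using the earlier levels, touch the survivors that lie in $V_j$, and compute the level from them.

**Step 4: Sampling by elimination rank.** Run the filter with all levels. Sample a point that was discarded when $M$ points remained with probability $\tilde O(k\alpha)/M$. This gives $S_1$.

**Step 5: Compression.** Apply a full-access coreset construction to $S_1$.

## 4 Analysis

We prove error $O(\epsilon)$ with failure probability $O(\delta)$, and rescale at the end. Let $L=\Theta(\log(n/\delta))$ be odd, with a sufficiently large constant depending on $\varphi$. Set
$$\kappa:=16kL,\quad N_j:=n/2^j,\quad K:=32k\lceil\log_2n\rceil,\quad m:=(1+\lceil\log_2n\rceil)^2,\quad \Gamma:=L^7/\delta .$$
Let $J$ be the least $j$ with $N_j\le\kappa$. If $J=0$ or $k\alpha\ge n$, we take $S_1=P$ and go to Step 5.

### 4.1 Step 1: Reference hierarchy

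For $0\le j<J$, let $V_j$ contain each point of $P$ with probability $\kappa/N_j$, with all choices independent. Put $P_0:=P$ and $r_{-1}:=0$. Level $j$ is defined from the sample $U_j:=V_j\cap P_j$ as follows. All arbitrary choices follow a fixed rule.

- **Radius.** A point $c\in U_j$ is *$r$-dense* if $|B(c,r)\cap U_j|\ge L$. Let $r_j$ be the least $r\ge2^{1/z}r_{j-1}$ for which at most $\kappa/8$ points of $U_j$ are not $r$-dense.
- **Centers.** Let $C_j$ be a maximal set of $r_j$-dense points with pairwise distances greater than $2r_j$, and let $C_{\le j}:=C_0\cup\dots\cup C_j$. For $c\in C_j$, let $H_c:=B(c,r_j)\cap P_j$. The *group* $G_c$ is a list of $L$ distinct points of $H_c\cap U_j$, including $c$.
- **Nets.** For each power of two $\ell\le n$, put $\rho_{j,\ell}:=\ell^{1/(az)}r_j$. A center $c\in C_{\le j}$ is *$(j,\ell)$-crowded* if $|B(c,\rho_{j,\ell})\cap C_{\le j}|\ge\ell$. Let $Y_{j,\ell}$ be a maximal set of such centers with pairwise distances greater than $2\rho_{j,\ell}$.
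- **Classes.** A point $p\in P_j$ belongs to the class $X_{j,\ell}$ if $\ell$ is the least power of two with $\mathrm{dist}(p,Y_{j,\ell})\le4\rho_{j,\ell}$. The points of $P_j$ in no class form $P_{j+1}$.

We say that $X_{j,\ell}$ has *level* $j$, *net* $Y_{j,\ell}$ and *radius* $\rho_{j,\ell}$. There are at most $m$ classes, and we ignore the empty ones. The class of a point is determined by its distances to the centers. Both $r_j$ and $N_jr_j^z$ are non-decreasing in $j$.

Every center in $C_{\le j}$ is $(j,1)$-crowded, so no point within $2r_j$ of $C_j$ belongs to $P_{j+1}$. In particular, the sets $H_c$ are pairwise disjoint over all levels.

**Lemma 4.1.** *With probability $1-\delta$ the hierarchy is* regular, *meaning that for all $j<J$:*

*(i) $|U_j|\le2\kappa$, $|C_j|\le32k$ and $|P_{j+1}|\le N_{j+1}$;*

*(ii) $0<N_jr_j^z\le2^{z+6}\,\mathrm{OPT}$;*

*(iii) $|H_c|\ge N_j/(64k)$ for all $c\in C_j$.*

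A regular hierarchy has at most $K$ centers. For a class $X$ with net $Y$ and radius $\rho$, the chance that a point $p\notin Y$ is mistaken for a member of $X$ is governed by
$$\Phi_X(p):=\sum_{c\in Y}\big(\rho/\mathrm{dist}(p,c)\big)^{az}.$$

**Lemma 4.2.** *In a regular hierarchy, let $X$ have level $i$ and net $Y$.*

*(a) For every $p\notin Y$, we have $\Phi_X(p)\le K\,(r_i/\mathrm{dist}(p,Y))^{az}$.*

*(b) If $i\le j<J$ and $p\in P_{j+1}$, then $\Phi_X(p)\le2(1+\ln n)\,(4r_i/r_j)^{az}$.*

The nets are designed so that part (b) has no factor $K$.

### 4.2 Step 2: Duels and the filter

Fix a class $X$ with net $Y$. Call a point *eligible* if it lies in no group $G_c$ with $c\in Y$. Let $x\ne p$ be eligible.

For $c,c'\in Y$ with groups $(g_s)_{s\le L}$ and $(g'_s)_{s\le L}$, the *vote* between $(x,c)$ and $(p,c')$ compares $\{x,g_s\}$ with $\{p,g'_s\}$ for every $s$. The side reported longer in the majority of these comparisons loses.

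In the *duel* between $x$ and $p$, each point starts with a copy of $Y$ in a fixed order. We hold a vote between the heads of the two lists, delete the losing head, and repeat until one list is empty. We write $x\prec_Xp$ if the list of $p$ becomes empty, so that $x$ appears nearer to $Y$. A duel uses at most $2|Y|L$ comparisons. For every table of answers, $\prec_X$ is a tournament on the eligible points.

For eligible $p$, define
$$Z_X(p):=\big|\{x\in X\setminus\{p\}:\ x\text{ is eligible and }p\prec_Xx\}\big| .$$
This quantity depends only on the reference hierarchy and the oracle, which are independent of each other.

**Lemma 4.3.** *Fix $V_0,\dots,V_{J-1}$ so that the hierarchy is regular. There is an event $\mathcal E$, of probability at least $1-\delta$ over the oracle, such that the following holds for every class $X$ with net $Y$ and every eligible $p$.*

*(a) For all $y>0$,*
$$\Pr[\mathcal E\text{ and }Z_X(p)\ge y]\le O(L^3)\cdot\frac\alpha y\Big(1+\frac{\mathrm{OPT}}{D(p,Y)}\Big).$$

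*(b) If $X$ has level less than $j$ and $p\in P_j$, then for $y_j:=40^z\,\Gamma\alpha N_{j-1}$,*
$$\Pr[\mathcal E\text{ and }Z_X(p)\ge y_j]\le O(L^3)/(k\Gamma).$$

**Algorithm 1.** FILTER$(j,M^*)$

*Require:* levels $0,\dots,j-1$ of the hierarchy, and a target size $M^*\ge\max\{2N_j,16m\}$.

1. Let $W$ be $P$ minus the groups of these levels.
2. While $|W|>M^*$, perform the following *round*.
   - Draw $mL$ independent uniform points of $W$ and find their classes by distance queries. Let $X$ be the most frequent class of level less than $j$.
   - Draw and classify fresh uniform points of $W$ until $L$ of the draws, $x_1,\dots,x_L$, lie in $X$.
   - Remove every $p\in W$ such that $p\prec_Xx_s$ for at least $L/8$ indices $s$.
3. Return $W$.

**Lemma 4.4.** *Fix any table of answers, and suppose that the levels below $j$ satisfy Lemma 4.1(i). With probability $1-\delta/n$ over its own coins, FILTER touches $\tilde O(1)$ new points, makes $\tilde O(k)$ distance queries and $\tilde O(nk)$ quadruplet queries, and has the following property. If $p$ is removed in a round that uses class $X$ and starts with $|W|=M$, then $Z_X(p)\ge M/(64m)$.*

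### 4.3 Step 3: Recovering the hierarchy

Level $0$ is computed by touching $U_0=V_0$. For $j=1,\dots,J-1$, we compute $W_j:=\text{FILTER}(j,64my_j)$ and then draw $V_j$. We query the distances from $V_j\cap W_j$ to the existing centers and keep the points that lie in $P_j$. We compute level $j$ with this set in the role of $U_j$, querying all distances within it.

**Lemma 4.5.** *With probability $1-O(\delta)$, the hierarchy is regular, $\mathcal E$ holds, and Step 3 computes exactly the radii, centers, groups and nets of the reference hierarchy. It touches $\tilde O(k\alpha)$ points and makes $\tilde O(k^2\alpha)$ distance queries.*

### 4.4 Step 4: Sampling by elimination rank

Set
$$\sigma:=\epsilon/\log_2n,\qquad Q:=(3z/\sigma)^z,\qquad\eta:=\epsilon\delta/Q,\qquad M_0:=\Gamma Tk\alpha/\eta,$$
where $T=\tilde O(1)$ is at least $1$ and is fixed in the proof of Lemma 4.7. Thus $M_0=\tilde O(k\alpha)$.

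Run FILTER$(J,M_0)$. If $p$ is removed in a round that starts with $|W|=M(p)$, put $\pi_p:=M_0/M(p)$. For all other points, including the members of groups, put $\pi_p:=1$. The set $S_1$ contains each $p$ independently with probability $\pi_p$ and gives it weight $1/\pi_p$.

For every $M$, at most $M$ points have $M(p)\le M$. Hence
$$\sum_p\pi_p\le KL+M_0+M_0(1+\ln n)=\tilde O(k\alpha). \tag{3}$$

Let $n_p$ be the size of the optimal cluster containing $p$. The rate that we would like $p$ to have is
$$s_p:=T\Big(\frac{k\,D(p,C^*)}{\mathrm{OPT}}+\frac1{n_p}\Big),\qquad\text{so that}\qquad\sum_ps_p\le2Tk .$$
Call $p$ *undersampled* if $\pi_p<\min\{1,s_p\}$.

**Lemma 4.6.** *With probability $1-O(\delta)$, every undersampled $p$ can be assigned a center $b(p)$ of the hierarchy so that $\pi_p\ge T/|H_{b(p)}|$ and $\sum_{p\text{ undersampled}}D(p,b(p))\le\eta\,\mathrm{OPT}$.*

**Lemma 4.7.** *Fix a regular hierarchy and rates $\pi_p\ge1/n$ for which the conclusion of Lemma 4.6 holds. Then $S_1$ is an $O(\epsilon)$-coreset for $P$ with probability $1-O(\delta)$.*

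### 4.5 Step 5: Compression

We use the constant-factor algorithm of Mettu and Plaxton [2004], followed by the construction of Cohen-Addad et al. [2021, 2022]. See Theorems 4.2 and 4.10 of Carmel and Krauthgamer [2026] for the two statements.

**Theorem 4.8.** *Given $n'\le n$ points in $\mathbb R^d$ with weights in $[1,n]$, one can compute with probability $1-\delta$ an $\epsilon$-coreset for them of size (1), using $\tilde O(kn')$ distance queries among these points.*

Let $S_2$ be the result of applying this to $S_1$. No new point is touched, so any other full-access construction that returns a subset could be used at the same cost in touched points.

### 4.6 Algorithm correctness

*Proof of Theorem 3.1.* By Lemmas 4.5–4.7, $S_1$ is an $O(\epsilon)$-coreset for $P$ with probability $1-O(\delta)$. By (3) and Markov's inequality, $|S_1|=\tilde O(k\alpha)$ with probability $1-\delta$. The set $S_2$ is an $\epsilon$-coreset for $S_1$, and hence an $O(\epsilon)$-coreset for $P$. Table 1 lists the costs, and we abort if one of them is exceeded. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

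**Table 1.** Costs of the steps. The cost of FILTER is included in the steps that call it.

| Step | New points touched | Distance queries | Quadruplet queries |
|---|---|---|---|
| 3: Recovery | $\tilde O(k\alpha)$ | $\tilde O(k^2\alpha)$ | $\tilde O(nk)$ |
| 4: Sampling | $\tilde O(k\alpha)$ | $\tilde O(k)$ | $\tilde O(nk)$ |
| 5: Compression | $0$ | $\tilde O(k^2\alpha)$ | $0$ |

*Proof of the upper bounds in Theorems 1.1 and 1.2.* Taking $S_1=P$ always gives the bound $n$. For the other bounds we verify (2).

- For $z\le t<\infty$, take $a=t/z$ and $\alpha=\lambda^zk^{z/t}$. Then $(\alpha/r^z)^a/k=(\lambda/r)^t$.
- The profile with $t=\infty$, which is the indicator of $r\le\lambda$, is dominated by the profile with $t=z\log_2k$. For the latter, $k^{z/t}=2$.
- For a general non-increasing $\psi$, take $a=1$ and $\alpha=k\Psi$. We have $\psi(r)\le\Psi/r^z$ when $r^z\le n$, and $\psi(r)\le\Psi/n$ otherwise.
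- The case $t\le z$ follows from the general one, since then $\Psi\le\lambda^tn^{1-t/z}$. ∎

## 5 Lower bound

**Theorem 5.1.** *Fix $\beta\ge3$. Let $3\le k\le n/2$ and $1<r\le n^{1/z}$. Suppose that an algorithm, for every input and every $(\psi,0)$-oracle that answers according to a Euclidean embedding, outputs with probability $2/3$ either a $\frac12$-coreset or $k$ input points of cost at most $\beta\,\mathrm{OPT}$. Then it must touch*
$$\Omega\big(k+\min\{n,\ kr^z,\ k^2r^z\psi(r)\}\big)$$
*points, where the constant depends only on $\beta$.*

**Parameters.** Write $R:=r^z$ and set
$$h:=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad u:=\min\{h,\lfloor n/R\rfloor\},\qquad g:=\lfloor h/u\rfloor,$$
$$b:=\Big\lfloor\frac{uR}{8\beta h}\Big\rfloor,\qquad\mu:=\min\Big\{\frac12,\frac{gh\psi(r)}4\Big\},\qquad s:=\lfloor\mu b\rfloor .$$
Then $h\ge k/4$, $h/2\le ug\le h$ and $uR\ge\min\{hR,n/2\}$. Therefore
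$$h(s+2)\ge h\mu(b+1)\ge\frac{\mu uR}{8\beta}=\Omega\big(\min\{n,kR,k^2R\psi(r)\}\big). \tag{4}$$
In the construction we assume $s\ge20$.

**The input.** There are $u$ *blocks* of $g$ *clusters* each. Cluster $i$ has $b+s_i\le2b$ points at mutual distance $1$, where the $s_i$ are independent and uniform in $\{s,\dots,2s-1\}$. There are also $h$ single points, called *outliers*. This uses at most $2bh+h\le n/12+n/4$ points. The remaining points form a *pad* and are at mutual distance $1/n$.

The clusters, the outliers and the pad are the *parts*, and there are at most $k$ of them. Points in different parts are at distance $r$. The points receive uniformly random labels.

This metric is Euclidean. If $x$ lies in part $i$, whose internal distance is $d_i$, map $x$ to $(d_i\,e_x+\sqrt{r^2-d_i^2}\,e_i)/\sqrt2$, where all the vectors $e_x,e_i$ are orthonormal.

**The oracle.** In each cluster $i$, mark a uniformly random set of $s_i$ points as *suspects*. Assign distinct, uniformly random outliers to the $u$ blocks, and call them *hidden*. In each block choose a uniformly random *host* cluster. The *apparent clusters* are the true clusters, except that each hidden outlier joins the host of its block as one more suspect.

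The oracle orders the edges in four tiers, shortest first, and by labels within each tier:

1. edges inside the pad;
2. edges between two non-suspects of the same apparent cluster;
3. the other edges inside an apparent cluster;
4. all remaining edges.

Every total order of the edges is realized by a small perturbation of a regular simplex [Bilu and Linial, 2005]. So this oracle answers according to a Euclidean embedding.

**Lemma 5.2.** *For each fixed input, this is a $(\psi,0)$-oracle.*

**Lemma 5.3.** *An algorithm that touches at most $ugs/200$ points leaves at least $u/2$ outliers untouched with probability at least $3/5$.*

*Proof of Theorem 5.1.* On an input with $k-1$ isolated points and one sufficiently tight cluster, every isolated point must be output. This gives $\Omega(k)$, which by (4) suffices when $s<20$.

Let $s\ge20$, and suppose that at least $u/2$ outliers are untouched. Let $A_1$ contain one point of each part, and let $A_2$ be $A_1$ without the untouched outliers. Then
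$$\mathrm{OPT}\le\mathrm{cost}_z(A_1,P)\le2bh+1\le3bh<\frac{uR}{2\beta}.$$
Every set of input points that omits the untouched outliers has cost at least $uR/2$. Hence no set of touched points is a $\beta$-approximation. Also $\mathrm{cost}_z(A_2,P)>3\,\mathrm{cost}_z(A_1,P)$, while $A_1$ and $A_2$ have equal cost on every weighted set of touched points. So no such set is a $\frac12$-coreset.

By Lemma 5.3, the algorithm must touch more than $ugs/200=\Omega(h(s+2))$ points, and (4) finishes the proof. ∎

*Proof of the lower bounds in Theorems 1.1 and 1.2.* For $t\ge z$, take $r^z=\min\{n,\lambda^zk^{z/t}\}$, so that $\psi(r)\ge1/k$. If this gives $r=1$, use the bound $\Omega(k)$. For $t\le z$, take $r^z=n$. For Theorem 1.2, note that $\min\{kr^z,k^2r^z\psi(r)\}\ge kr^z\psi(r)$, and take the supremum over $r$. ∎

## A Deferred Proofs

### A.1 Proofs from Sections 1 and 2

*Gaussian projections.* Let $G$ be a $t\times d$ standard Gaussian matrix, and let $\|v\|=1$ and $\|w\|=r\ge2$. We can write $Gw=rg$ and $Gv=g\cos\theta+g'\sin\theta$, where $g,g'$ are independent standard Gaussian vectors in $\mathbb R^t$. If $\|Gw\|\le\|Gv\|$, then $(r-1)\|g\|\le\|g'\|$. This has probability at most
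$$\mathbb E\,e^{(\|g'\|^2-(r-1)^2\|g\|^2)/4}=\Big(\frac{2}{1+(r-1)^2/2}\Big)^{t/2}\le\Big(\frac2{r-1}\Big)^t\le\Big(\frac4r\Big)^t .$$
For $r<2$ the bound $(4/r)^t$ is trivial.

*Proof of Lemma 2.2.* If $|u-v|\le\sigma v/(2z)$, then $(1-\sigma/2)v^z\le u^z\le e^{\sigma/2}v^z\le(1+\sigma)v^z$. Otherwise, both $u$ and $v$ are at most $(3z/\sigma)|u-v|$. ∎

### A.2 Proofs from Section 4.1

*Proof of Lemma 4.1.* Condition on the levels before $j$, and assume inductively that they satisfy (i)–(iii), so that $|P_j|\le N_j$. Each point of $P_j$ enters $U_j$ independently with probability $\kappa/N_j$. Every probabilistic claim below is a Chernoff bound. Their failure probabilities sum to at most $\delta/J$ when the constant in $L$ is large.

(i) Since $\mathbb E|U_j|\le\kappa$, we have $|U_j|\le2\kappa$. The balls $B(c,r_j)$ for $c\in C_j$ are disjoint and contain at least $L$ sample points each, so $|C_j|\le32k$.

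Consider the sets $\{p\in P_j:\mathrm{dist}(p,C)>\rho\}$ with $C\subseteq P$, $|C|\le32k$ and $\rho\ge0$. There are at most $(n+1)^{32k+1}$ of them. If such a set has more than $N_j/2$ points, then it contains more than $\kappa/8$ sample points, except with probability $e^{-\Omega(kL)}$. We take a union bound over these sets. Every $r_j$-dense point is within $2r_j$ of $C_j$, so at most $\kappa/8$ sample points are farther away. Hence at most $N_j/2$ points of $P_j$ are farther than $2r_j$ from $C_j$, and these include all of $P_{j+1}$.

(ii) Define $\rho$ by $\rho^z=64\,\mathrm{OPT}/N_j$. At most $N_j/64$ points are farther than $\rho$ from $C^*$, so at most $\kappa/16$ sample points are. The other sample points split into $k$ sets of diameter at most $2\rho$. The sets with fewer than $L$ points together contain at most $kL=\kappa/16$ points. Thus at most $\kappa/8$ sample points are not $2\rho$-dense, and
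$$N_jr_j^z\le\max\{2^{z+6}\,\mathrm{OPT},\ 2N_jr_{j-1}^z\}.$$
The upper bound follows by induction. For positivity, note that $|U_0|>\kappa/8$ and that no point is $0$-dense, so $r_0>0$.

(iii) For each $c\in P_j$, take the largest set of the form $B(c,\rho)\cap P_j$ with fewer than $N_j/(64k)$ points, if there is one. Its expected number of sample points is below $L/4$. So it contains $L$ sample points with probability $e^{-\Omega(L)}$. A union bound over $c$ gives the claim. ∎

*Proof of Lemma 4.2.* Let $X=X_{i,\ell}$, $\rho=\rho_{i,\ell}$ and $\tau=az$, so that $\rho^\tau=\ell r_i^\tau$. The balls $B(c,\rho)$ for $c\in Y$ are disjoint, and each contains at least $\ell$ centers of $C_{\le i}$. Hence $\ell|Y|\le K$, which proves (a).

For (b), let $1\le v\le|C_{\le j}|$, and let $\ell'$ be the power of two with $v/2<\ell'\le v$. Suppose that $v$ centers of $C_{\le j}$ lie within $\rho_{j,\ell'}/2$ of $p$. Each of them is then $(j,\ell')$-crowded, and hence lies within $2\rho_{j,\ell'}$ of $Y_{j,\ell'}$. This contradicts $p\in P_{j+1}$. So the $v$-th nearest center $c'$ satisfies $\mathrm{dist}(p,c')^\tau\ge(v/2)(r_j/2)^\tau$. Summing over $v$ gives
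$$\sum_{c'\in C_{\le j}}\mathrm{dist}(p,c')^{-\tau}\le2(1+\ln n)(2/r_j)^\tau .$$

Since $p\in P_{i+1}$, every $c\in Y$ has $\mathrm{dist}(p,c)>4\rho$. Hence every center $c'\in B(c,\rho)$ has $\mathrm{dist}(p,c')\le2\,\mathrm{dist}(p,c)$. By disjointness of the balls,
$$\Phi_X(p)=r_i^\tau\sum_{c\in Y}\ell\,\mathrm{dist}(p,c)^{-\tau}\le(2r_i)^\tau\sum_{c'\in C_{\le j}}\mathrm{dist}(p,c')^{-\tau}.$$
Combining the two displays proves (b). ∎

### A.3 Proofs from Section 4.2

*Proof of Lemma 4.3.* Fixing the sets $V_j$ does not change the distribution of the oracle. Let $\mathcal E$ be the event that every possible vote has fewer than $L/2$ of its comparisons in $F_{\rm ind}$. There are at most $n^4$ votes, and the $2L$ edges of each vote are distinct. By Hoeffding's inequality, $\Pr[\neg\mathcal E]\le n^4e^{-2(1/2-\varphi)^2L}\le\delta$.

Let $X$ have level $i$ and radius $\rho$, and put $\theta:=10^z\alpha\,(\Phi_X(p)/k)^{1/a}$. We claim that for every eligible $x\in X\setminus\{p\}$,
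$$\Pr[\mathcal E\text{ and }p\prec_Xx]\le L\Big(\theta^a+\frac Kk\cdot\frac\alpha n\Big). \tag{5}$$

If $\mathrm{dist}(p,Y)\le10\rho$, then $\theta^a\ge\alpha^a/k\ge1$ and (5) is trivial. Otherwise, fix $c\in Y$ with $\mathrm{dist}(x,c)\le4\rho$. For every center in $Y$, its group lies within $r_i\le\rho$ of it. So in the vote between $(x,c)$ and $(p,c')$, the edges at $x$ have length at most $5\rho$, and the edges at $p$ have length at least $\mathrm{dist}(p,c')/2>5\rho$. By (2), each comparison of this vote lies in $F_{\rm cor}$ with probability at most
$$\frac1k\Big(\alpha^a\Big(\frac{10\rho}{\mathrm{dist}(p,c')}\Big)^{az}+\frac\alpha n\Big).$$
The sum of these bounds over the $L$ comparisons and all $c'\in Y$ is at most the right side of (5). If $\mathcal E$ holds and none of these comparisons lies in $F_{\rm cor}$, then $(x,c)$ loses no vote against $p$. In that case $c$ is never deleted from the list of $x$, so $x\prec_Xp$. This proves (5).

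Now sum (5) over at most $N_i\le n$ points $x$, and apply Markov's inequality. We may assume $y\le N_i$, since otherwise $Z_X(p)\ge y$ is impossible. Then $N_i/y\le(N_i/y)^a$. As probabilities are at most $1$, we obtain
$$\Pr[\mathcal E\text{ and }Z_X(p)\ge y]\le\frac{LK}k\Big(\min\Big\{1,\Big(\frac{N_i\theta}y\Big)^a\Big\}+\frac\alpha y\Big). \tag{6}$$
Note that $K/k=O(L)$.

For (a), Lemmas 4.2(a) and 4.1(ii) give
$$N_i\theta\le10^z\alpha\cdot\frac Kk\cdot\frac{N_ir_i^z}{D(p,Y)}=O(L)\cdot\frac{\alpha\,\mathrm{OPT}}{D(p,Y)} .$$
Substitute this into (6), using $\min\{1,v^a\}\le v$.

For (b), apply Lemma 4.2(b) with $j-1$ in place of $j$. Since $N_ir_i^z\le N_{j-1}r_{j-1}^z$, we get
$$N_i\theta\le40^z\alpha N_{j-1}\big(2(1+\ln n)/k\big)^{1/a}.$$
Thus $(N_i\theta/y_j)^a\le2(1+\ln n)/(k\Gamma)$. Also $\alpha/y_j\le1/(k\Gamma)$, because $N_{j-1}>\kappa>k$. Substitute both bounds into (6). ∎

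*Proof of Lemma 4.4.* Consider a round that starts with $|W|=M$, and condition on everything before it. At most $N_j\le M/2$ points of $W$ lie in $P_j$. So some class of level less than $j$ contains at least $M/(2m)$ points of $W$. By Chernoff bounds, all of the following hold except with probability $(n+m)e^{-\Omega(L)}$.

- That class receives at least $3L/8$ of the first $mL$ draws, and every class with fewer than $M/(4m)$ points in $W$ receives fewer. So the chosen class $X$ has $w:=|W\cap X|\ge M/(4m)\ge4$.
- Finding $x_1,\dots,x_L$ takes at most $8mL$ draws.
- Let $f_p$ be the fraction of $x\in W\cap X$ with $p\prec_Xx$. Every $p\in W$ with $f_p\ge1/4$ is removed, and no $p$ with $f_p<1/16$ is removed. Here we use that the $x_s$ are independent and uniform in $W\cap X$.

A removed point therefore has $Z_X(p)\ge w/16\ge M/(64m)$.

Suppose that $w'$ points of $W\cap X$ have $f_p<1/4$. The tournament $\prec_X$ restricted to them has average out-degree $(w'-1)/2$, which must be less than $w/4$. Hence $w'<w/2+1$, and the round removes at least $w/4\ge M/(16m)$ points.

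It follows that there are $O(m\log n)$ rounds, and that the sizes of $W$ over all rounds sum to at most $16mn$. A round classifies $O(mL)$ points with at most $K$ distance queries each, and it plays at most $|W|L$ duels. This gives the stated costs. A union bound over the rounds gives the stated probability. ∎

### A.4 Proof from Section 4.3

*Proof of Lemma 4.5.* Fix $V_0,\dots,V_{J-1}$ so that the hierarchy is regular. There are at most $J\cdot2\kappa\cdot m=O(kL^4)$ triples $(j,p,X)$ with $p\in U_j$ and $X$ of level less than $j$. By Lemma 4.3(b), except with probability $\delta+O(L^7/\Gamma)=O(\delta)$, the event $\mathcal E$ holds and
$$Z_X(p)<y_j\quad\text{for all these triples.} \tag{7}$$
This event is defined without reference to the execution of the algorithm.

Assume (7). Assume also that every call of FILTER that meets the hypothesis of Lemma 4.4 satisfies its conclusion. Since each call uses fresh coins, this fails with probability at most $\delta$.

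We show by induction that the computed levels equal the reference levels. This is clear for level $0$. Suppose that it holds below level $j$. No point of $U_j\subseteq P_j$ lies in an earlier group, so $U_j$ is contained in the initial set $W$. A point removed by FILTER$(j,64my_j)$ has $Z_X(p)>y_j$ for some $X$. By (7), therefore, $U_j\subseteq W_j$. So the algorithm keeps exactly $V_j\cap W_j\cap P_j=U_j$, and it computes level $j$ correctly.

Finally, $W_j$ is computed before $V_j$ is drawn, and $|W_j|\le64my_j$. So $|V_j\cap W_j|$ has expectation at most $64my_j\kappa/N_j=\tilde O(k\alpha)$. By Markov's inequality, the total over all levels is $\tilde O(k\alpha)$ with probability $1-\delta$. Each of these points needs at most $K$ distance queries, and the distances within the sets $U_j$ take $\tilde O(k^2)$ more. ∎

### A.5 Proofs from Section 4.4

*Proof of Lemma 4.6.* Fix a regular hierarchy, and put $y(p):=M_0/(64ms_p)$. Writing $Y_X$ for the net of $X$, consider
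$$\Sigma:=\sum_X\ \sum_{p\text{ eligible for }X}\mathbf 1[Z_X(p)\ge y(p)]\cdot\min\Big\{1,\frac{D(p,Y_X)}{\mathrm{OPT}}\Big\}.$$
Since $(1+1/v)\min\{1,v\}\le2$ for all $v>0$, Lemma 4.3(a) gives
$$\mathbb E[\Sigma\cdot\mathbf 1_{\mathcal E}]\le O(L^3)\,m\sum_p\frac{\alpha}{y(p)}=O\Big(\frac{L^3m^2\alpha Tk}{M_0}\Big)=O(\eta\delta).$$
So with probability $1-O(\delta)$ we have $\Sigma\le\eta<1$, the conclusion of Lemma 4.5 holds, and the last call of FILTER satisfies Lemma 4.4. Assume these events.

An undersampled $p$ has $\pi_p<1$, so it was removed in some round, say with a class $X$ of level $i$. Let $b(p)$ be the point of $Y_X$ nearest to $p$. Since $M(p)=M_0/\pi_p>M_0/s_p$, Lemma 4.4 gives $Z_X(p)\ge M(p)/(64m)\ge y(p)$. Hence $p$ contributes $\min\{1,D(p,b(p))/\mathrm{OPT}\}$ to $\Sigma$. As $\Sigma<1$, none of these minima equals $1$. Therefore $\sum D(p,b(p))\le\eta\,\mathrm{OPT}$.

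Moreover, $M(p)/(64m)\le Z_X(p)\le N_i$. The center $b(p)$ has level at most $i$, so Lemma 4.1(iii) gives $|H_{b(p)}|\ge N_i/(64k)\ge M(p)/(4096\,mk)$. Thus $\pi_p|H_{b(p)}|\ge M_0/(4096\,mk)\ge T$. ∎

*Proof of Lemma 4.7.* Let $\xi_p:=\mathbf 1[p\in S_1]/\pi_p$. If $\pi_p=1$, then $\xi_p=1$. Otherwise $\xi_p-1$ has mean zero, and both its absolute value and its variance are at most $1/\pi_p$. Call $p$ *ordinary* if it is not undersampled.

*Anchors.* The *anchor* of an undersampled point $p$ is $b(p)$. For an ordinary point $p$, let the anchor $b(p)$ be its center in $C^*$. We treat the two kinds of anchors as distinct even if they coincide in space. The *mass* $\mu_b$ of an optimal center $b$ is the size of its cluster. The mass of a hierarchy center $b$ is $|H_b|$ plus the number of points anchored at it. Then at most $\mu_b$ points are anchored at $b$, and each of them has $\pi_p\ge\min\{1,T/\mu_b\}$.

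Fix $A$ with $|A|\le k$. Apply $D(b,A)\le2^{z-1}(D(b,x)+D(x,A))$ to every point $x$ counted in $\mu_b$, and sum over all anchors. Each point is counted at most three times, since the sets $H_b$ are disjoint. The terms $D(b,x)$ sum to at most $\mathrm{OPT}+\eta\,\mathrm{OPT}+\sum_jN_jr_j^z$. By Lemma 4.1(ii),
$$\sum_b\mu_bD(b,A)=O(\log n)\cdot\mathrm{cost}_z(A,P). \tag{8}$$

By Bernstein's inequality, each anchor $b$ satisfies
$$\Big|\sum_{p:\,b(p)=b}(\xi_p-1)\Big|\le\sigma\mu_b \tag{9}$$
except with probability $2e^{-\Omega(\sigma^2T)}$. For $T\ge L/\sigma^2$, this holds for all anchors with probability $1-\delta$.

*Dimension reduction.* Apply Theorem 2.3 to $P\cup C^*$ with accuracy $\epsilon/(2z)$, and write $D'(x,y):=\|f(x)-f(y)\|^z$. Then $d'=\tilde O(1)$, and $D\le D'\le(1+\epsilon)D$ whenever one argument lies in $P\cup C^*$. It therefore suffices to show, for all $A$, that
$$\Big|\sum_p(\xi_p-1)D'(p,A)\Big|=O(\epsilon)\cdot\mathrm{cost}_z(A,P). \tag{10}$$

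*Decomposition.* Put $w_p:=D'(p,b(p))$ and $R:=(2z/\sigma)(2\,\mathrm{OPT})^{1/z}$. An optimal center $b$ is *remote* for $A$ if $D'(b,A)>R^z$. If $p$ is ordinary and its anchor is remote, set $h_A(p):=0$. Otherwise, let $h_A(p)$ be $D'(p,A)-D'(b(p),A)$, truncated to the interval $[-Qw_p,Qw_p]$. Ordinary points have $w_p\le2\,\mathrm{OPT}$. So in both cases Lemma 2.2 gives
$$|D'(p,A)-D'(b(p),A)-h_A(p)|\le\sigma D'(b(p),A).$$

By (9), we have $\sum_{p:\,b(p)=b}(\xi_p+1)\le3\mu_b$ for every anchor $b$. Together with (8) and (9), this yields
$$\Big|\sum_p(\xi_p-1)\big(D'(p,A)-h_A(p)\big)\Big|\le4\sigma\sum_b\mu_bD'(b,A)=O(\epsilon)\cdot\mathrm{cost}_z(A,P).$$
It remains to show that $|\sum_p(\xi_p-1)h_A(p)|=O(\epsilon\,\mathrm{OPT})$ for all $A$.

*Undersampled points.* For every $A$, their contribution is at most the sum of $(\xi_p+1)Qw_p$ over these points. This sum does not depend on $A$, and its expectation is at most $4Q\eta\,\mathrm{OPT}=4\epsilon\delta\,\mathrm{OPT}$. So it is at most $4\epsilon\,\mathrm{OPT}$ with probability $1-\delta$.

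*Ordinary points.* Fix a vector $h$ on the ordinary points with $|h(p)|\le Qw_p\le2Q\,D(p,C^*)$. If $\pi_p<1$, then $\pi_p\ge s_p$, so $|h(p)|/\pi_p\le2Q\,\mathrm{OPT}/(Tk)$. The variance of $\sum(\xi_p-1)h(p)$ is therefore at most $4Q^2\mathrm{OPT}^2/(Tk)$. By Bernstein's inequality,
$$\Pr\Big[\Big|\sum_{p\text{ ordinary}}(\xi_p-1)h(p)\Big|>\epsilon\,\mathrm{OPT}\Big]\le2e^{-\Omega(\epsilon^2Tk/Q^2)}. \tag{11}$$

We now approximate all the vectors $h_A$ by a small family. Let $\mathcal B\subset\mathbb R^{d'}$ be the union of the balls of radius $2R$ around the points of $f(C^*)$. Let $\mathcal N$ be a $\zeta$-net of $\mathcal B$, where $\zeta:=\epsilon R\,(\sigma/2z)^z/n^2$. We can take $|\mathcal N|\le k(5R/\zeta)^{d'}=e^{\tilde O(1)}$.

Given $A$, discard the points of $f(A)$ outside $\mathcal B$, and round the others to $\mathcal N$. If $p$ is ordinary and $b(p)$ is not remote, then the points of $f(A)$ nearest to $f(p)$ and to $f(b(p))$ lie in $\mathcal B$. So the two corresponding distances, which are at most $2R$, change by at most $\zeta$. The truncated difference thus changes by at most $2z(3R)^{z-1}\zeta=O(\epsilon\,\mathrm{OPT}/n^2)$. Since $\xi_p\le n$, the total effect on $\sum(\xi_p-1)h_A(p)$ is $O(\epsilon\,\mathrm{OPT})$.

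The rounded vector is determined by at most $k$ points of $\mathcal N$ and by the set of remote centers. There are at most $2^k(|\mathcal N|+1)^k=e^{\tilde O(k)}$ such vectors, and this number does not depend on $T$. Hence, for a suitable $T=\tilde O(1)$, the union bound of (11) over all of them is at most $\delta$. This proves (10). ∎
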